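# Coded Caching over Heterogeneous Random Topologies: The Storage–Latency Trade-off with Many Servers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Coded caching is considered in a network whose users connect at random to limited-storage servers, with unequal connection probabilities, storage sizes and link rates. Each user caches a fraction $\mu$ of the library. A server that stores a fraction $m$ of the library and transmits at average rate $R$ is assigned the value $mR/(m+R)$. For linear placement, arbitrary delivery, and many users and files, it is shown that the expected total value of a user's servers must be at least $1-\mu$.

A scheme is proposed that meets this bound with $1/(1-\alpha)$ times the storage, where $\alpha$ is the largest connection probability. It needs $\mu\ge\alpha$ and many more servers than users. It applies when all users that can reach a server do so with the same probability, and then determines the whole storage–rate region under linear placement. It also applies to any pattern of connection probabilities when storage can be allocated freely. The total storage $S$ and the average successive delivery latency $T$ then obey $1/S+1/T=1/\tau$, where $\tau$ is a fractional covering number. Both characterizations hold up to the factor $1-\alpha$ in storage. Nonlinear placement can undercut the rate bound by at most a factor of 4.

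## I. Introduction

In coded caching, content placed at the users before their requests are known lets one transmission serve many of them [2]. If each user caches a fraction $\mu$ of the library, a single server needs latency at most $(1-\mu)/\mu$, however many users there are.

Mital, Gündüz and Ling [1] asked how much of this gain survives when the library is spread over $P$ small-cell base stations (SBSs), and each user reaches a random set of $\rho=\alpha P$ of them. They store the files with a maximum distance separable (MDS) code. With many users, their average latency tends to $(1-\mu)/(\alpha\mu)$. They use spare storage through a minimum cover scheme, which they analyse as $P\to\infty$ with $\alpha$ fixed. Their lower bound assumes uncoded caches and storage without repetition, and they show by example that repetition permits interference alignment. They leave open the optimal latency with fractional repetition storage [11], the design of schemes for heterogeneous topologies, and the allocation of storage under non-uniform connection probabilities.

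We address these questions in the same many-server regime. The answers are expressed through the *parallel sum*
$$a\,\|\,b\triangleq\frac{ab}{a+b},\qquad 0\,\|\,0\triangleq0 .$$
Let server $p$ store a fraction $m_p$ of the library and have average rate $\bar R_p$. Suppose many users each reach it with probability $\alpha_p$. We prove that, with many files, every scheme with linear placement satisfies
$$\sum_p\alpha_p\,(m_p\,\|\,\bar R_p)\ \ge\ 1-\mu-o(1).\tag{1}$$
This holds for any number of servers and any delivery functions. It covers linear MDS, fractional repetition and regenerating codes, coded caches, and coding across files. For nonlinear placement it holds with $4\bar R_p$ in place of $\bar R_p$.

We then construct a scheme that meets (1) with $1/(1-\alpha)$ times the storage, where $\alpha$ is the largest connection probability. It requires $\mu\ge\alpha$, long files, and many more servers than users; our proof uses exponentially many. Under these conditions, and up to that storage factor, we obtain the following for linear placement.

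- We find the entire storage–rate region, provided that all users who can reach a server do so with the same probability (Theorem 9).
- For any pattern of connection probabilities, we find the best storage allocation and the trade-off $1/S+1/T=1/\tau$ between total storage and latency (Corollary 10).

In the model of [1], suppose any $\rho$ servers together have room for $r>1$ libraries. As $\alpha\to0$, the optimal latency under linear placement is then asymptotic to
$$\frac1\alpha\cdot\frac{(1-\mu)\,r}{r-1+\mu}.$$
Doubling the storage thus replaces the factor $(1-\mu)/\mu$ by a number below 2. The minimum cover scheme gains nothing from a fixed redundancy in this limit.

The key step of the scheme is valid for every topology and every number of servers. It lets limited-storage servers simulate any linear delivery designed for servers that hold the whole library (Theorem 3).

The scheme of [2] is optimal among uncoded placements when there are at least as many files as users [4], and is within a factor of about 2 of the optimum [5]. Servers that hold the entire library are studied in [6], and parity servers in [7]. For combination networks, MDS coding across relays appears in [8], and [9] routes each multicast message through relays that reach all its recipients. With many servers our network resembles the cache-aided erasure channel of [10], but there one transmitter knows every file and learns the erasures causally. Formulas resembling the parallel sum occur for private information retrieval from coded storage [12] and for broadcasting with generic side information [13]. Fractional covers are a classical tool for storage allocation [14].

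Our scheme borrows the placement of [3], the routing idea of [9], and the coded sums of function values of [15]. The lower bounds use the principal partition of a submodular function [16], also known as the Harder–Narasimhan filtration, and an auxiliary variable of Gray–Wyner type [17].

***Notations.*** We write $[n]=\{1,\dots,n\}$ and $X_{\mathcal A}=(X_a)_{a\in\mathcal A}$. Vectors are in bold. Sizes and entropies are measured in files, except that server storage is measured in libraries.

## II. Problem Setting

The library $W=(W_1,\dots,W_N)$ consists of independent files, each uniform over $\mathbb F^F$ for a finite field $\mathbb F$. The $P$ servers form $G$ groups, with $P_g$ servers in group $g$. The users are of $J$ types, with $K$ users of each type.

A user of type $j$ connects to a uniformly random set of $\alpha_{j,g}P_g$ servers of group $g$. These choices are independent across users and groups. The numbers $\alpha_{j,g}\in[0,1)$ are fixed rationals, and every type reaches some group. We write $\alpha_{k,g}$ for the value belonging to the type of user $k$, and put
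$$\alpha_g=\max_j\alpha_{j,g},\qquad \alpha=\max_g\alpha_g .$$
The network is *regular* if $\alpha_{j,g}\in\{0,\alpha_g\}$ for all $j$ and $g$. Every network with a single user type is regular. The model of [1] is the case $G=J=1$.

Let $\mathcal Z_k$ be the set of servers of user $k$, and $\mathcal K_p$ the set of users of server $p$. The types are known during placement. The topology and the demands $d_k\in[N]$ are revealed to all nodes afterwards.

### A. Formal Problem Statement

Server $p$ stores a function $Y_p$ of the library, of at most $m_pNF$ symbols. User $k$ caches a function $V_k$ of at most $\mu NF$ symbols, where $\mu<1$. The placement is *linear* if all these functions are $\mathbb F$-linear.

During delivery, server $p$ broadcasts to $\mathcal K_p$ a message $X_p$ of at most $R_pF$ symbols. It is an arbitrary function of $Y_p$, the topology and the demands. The rate $R_p$ may depend on the topology, and $\bar R_p=\mathbb E[R_p]$. User $k$ must recover $W_{d_k}$ from $(X_{\mathcal Z_k},V_k)$. The error probability $P_e$ is the maximum over users, demands and topologies.

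The latencies for successive and parallel transmissions are $T_{sd}=\sum_pR_p$ and $T_{pd}=\max_pR_p$. The total storage and total average rate of group $g$ are
$$S_g=\sum_{p\text{ in group }g}m_p,\qquad T_g=\sum_{p\text{ in group }g}\bar R_p .$$

**Definition 1.** A pair $(\mathbf S,\mathbf T)$ is *achievable* if, for all $K$, $N$ and $\delta>0$, there are group sizes and a sequence of schemes with $F\to\infty$ and $P_e\to0$ whose totals are at most $S_g+\delta$ and $T_g+\delta$. The set of achievable pairs is $\mathcal R$. Those achievable with linear placement form $\mathcal R_{\rm lin}$.

Thus the number of servers grows first, and the numbers of users and files afterwards. We shall compare these regions with
$$\mathcal R_0\triangleq\Big\{(\mathbf S,\mathbf T)\ge0:\ \sum_g\alpha_{j,g}\,(S_g\,\|\,T_g)\ge1-\mu\ \text{ for all }j\in[J]\Big\}.$$
Since $a\|b=\min_{0\le\theta\le1}\{(1-\theta)^2a+\theta^2b\}$, the parallel sum is nondecreasing and homogeneous. It is also superadditive:
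$$\sum_i(a_i\,\|\,b_i)\le\Big(\sum_ia_i\Big)\,\Big\|\,\Big(\sum_ib_i\Big).\tag{2}$$

## III. Coded Distributed Storage and Caching Scheme

Assume $\mu\ge\alpha$ and fix $(\mathbf S,\mathbf T)\in\mathcal R_0$. We may take all parameters rational, by slightly lowering $\mu$ if it is irrational and slightly enlarging $(\mathbf S,\mathbf T)$. This can be done so that proportional vectors stay proportional. File lengths are chosen to make all sizes below integral. The field is then chosen large enough for the MDS codes.

We first design a delivery for servers that know the whole library, and then simulate it with limited storage.

### A. User Cache Placement

Put $c_g=S_g\|T_g$, and leave groups with $c_g=0$ unused. Define
$$\lambda_k=\frac{1-\mu}{\sum_g\alpha_{k,g}c_g}\le1,\qquad\beta_{k,g}=\lambda_k\alpha_{k,g},\qquad\varphi=\frac{1-\mu}{1-\alpha}\le1 .$$
Then
$$\sum_g\beta_{k,g}c_g=1-\mu=(1-\alpha)\varphi.\tag{3}$$
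For a set $\mathcal H$ of users, let $\pi_g(\mathcal H)=\prod_{k\in\mathcal H}\beta_{k,g}\prod_{k\notin\mathcal H}(1-\beta_{k,g})$.

Every user caches the first $1-\varphi$ of every file. The remainder is encoded with an MDS code, so that any coded symbols of total size $\varphi$ determine it. The codeword is cut into a part $0$ of size $\alpha\varphi$, and parts $g\in[G]$ of sizes
$$b_g=\frac{\alpha_g}{1-\alpha_g}\,c_g .$$
Part $g$ of file $n$ is cut into segments $W_{n,g,\mathcal H}$ of size $b_g\pi_g(\mathcal H)$.

User $k$ caches all segments with $k\in\mathcal H$. By (3), these have size $\sum_gb_g\beta_{k,g}\le\alpha\varphi$ per file. The user adds symbols of part $0$ until it holds exactly $\alpha\varphi$ of each codeword. Its cache occupancy per file is $1-\varphi+\alpha\varphi=\mu$.

### B. Delivery by Servers with the Whole Library

Let $\mathcal H\neq\emptyset$ with $\pi_g(\mathcal H)>0$. For $k\in\mathcal H$, the segment $W_{d_k,g,\mathcal H\setminus\{k\}}$ has size
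$$c_g\pi_g(\mathcal H)\cdot\frac{\alpha_g}{1-\alpha_g}\cdot\frac{1-\beta_{k,g}}{\beta_{k,g}}\ \ge\ c_g\pi_g(\mathcal H).$$
Truncate these segments to size $c_g\pi_g(\mathcal H)$, and let $X_{g,\mathcal H}$ be their sum over $k\in\mathcal H$.

Each user in $\mathcal H$ has cached every term except its own. If user $k$ receives all $X_{g,\mathcal H}$ with $k\in\mathcal H$, it therefore gains new coded symbols of total size $\sum_gc_g\beta_{k,g}=(1-\alpha)\varphi$. It then holds $\varphi$ in all, and decodes.

**Lemma 2.** Fix $K$ and $\delta\in(0,1)$. With probability tending to one as $\min_gP_g\to\infty$, the servers of each group $g$ can deliver every $X_{g,\mathcal H}$ to all users in $\mathcal H$, each server using rate $c_g/((1-\delta)P_g)$.

*Proof.* Let $n_{g,\mathcal J}$ count the servers of group $g$ with $\mathcal K_p=\mathcal J$. Its mean is $P_g\sigma_g(\mathcal J)$, where
$$\sigma_g(\mathcal J)=\prod_{k\in\mathcal J}\alpha_{k,g}\prod_{k\notin\mathcal J}(1-\alpha_{k,g}).$$
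User $k$ reaches both of two given servers of the group with probability at most $\alpha_{k,g}^2$, and neither with probability at most $(1-\alpha_{k,g})^2$. Hence the variance of $n_{g,\mathcal J}$ is at most its mean. By Chebyshev's inequality, with probability tending to one,
$$n_{g,\mathcal J}\ge(1-\delta)P_g\sigma_g(\mathcal J)\quad\text{for all }g\text{ and }\mathcal J .$$
Call such a topology *typical*.

For each $\mathcal H\subseteq\mathcal K_p$, server $p$ reserves the fraction $\prod_{k\in\mathcal H}\lambda_k\prod_{k\in\mathcal K_p\setminus\mathcal H}(1-\lambda_k)$ of its rate for $X_{g,\mathcal H}$. In a typical topology, the total rate reserved for this message is at least
$$c_g\sum_{\mathcal J\supseteq\mathcal H}\sigma_g(\mathcal J)\prod_{k\in\mathcal H}\lambda_k\prod_{k\in\mathcal J\setminus\mathcal H}(1-\lambda_k)=c_g\pi_g(\mathcal H).$$
The message can thus be split among servers that all users in $\mathcal H$ hear. ∎

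### C. Server Storage Placement and Delivery

Which segments a server needs in Lemma 2 depends on the topology, so it cannot simply store them in advance. The next theorem removes this obstacle. We cut the files into many *stripes*, and regard each stripe as a separate library with files of $F_0$ symbols.

**Theorem 3.** Let $\mathcal P$ be a set of servers, and let $z\in\mathbb F^{sNF_0}$, with $s>0$, be a linear function of a stripe. Fix rationals $x>0$, $B_p>0$ and $a_p\ge0$ for $p\in\mathcal P$. For a suitable number of stripes and a large enough field, there is a linear storage placement with
$$m_p\le a_p+B_p/x$$
that has the following property. For any matrices $L_p$ with $B_pF_0$ rows, chosen after placement, each server $p$ can compute a message of rate
$$R_p\le B_p+xa_p .$$
From these messages, every user with $\sum_{p\in\mathcal Z_k\cap\mathcal P}a_p\ge s$ recovers $L_pz$ in every stripe, for all $p\in\mathcal Z_k\cap\mathcal P$.

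*Proof.* For $\mathcal T\subseteq\mathcal P$, put
$$\gamma_p=\frac{B_p}{xs+B_p},\qquad\Gamma(\mathcal T)=\prod_{p\in\mathcal T}\gamma_p\prod_{p\in\mathcal P\setminus\mathcal T}(1-\gamma_p).$$
Choose $\kappa$ and $\ell$ so that all $\kappa a_p/s$ and $\ell\,\Gamma(\mathcal T)$ are integers. Use $\kappa\ell$ stripes, so that $F=\kappa\ell F_0$. For each $\mathcal T\subseteq\mathcal P$ and $i\in[\kappa]$, give the label $(\mathcal T,i)$ to $\ell\,\Gamma(\mathcal T)$ stripes. Let $Z_{\mathcal T,i}$ be the matrix whose columns are their values of $z$.

*Storage.* Take an MDS code of dimension $\kappa$. Assign $\kappa a_p/s$ columns of its generator matrix to server $p$, with no column assigned twice. Server $p$ stores:

1. the coded blocks $\sum_iu_iZ_{\mathcal T,i}$, for every $\mathcal T$ and each of its columns $(u_1,\dots,u_\kappa)$;
2. the uncoded blocks $Z_{\mathcal T,i}$, for every $i$ and every $\mathcal T\ni p$.

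These occupy $a_p$ and $s\gamma_p\le B_p/x$ libraries, respectively.

*Delivery.* For nonempty $\mathcal A\subseteq\mathcal P$, define
$$D_{\mathcal A,i}=\sum_{q\in\mathcal A}\operatorname{vec}\big(L_qZ_{\mathcal A\setminus\{q\},i}\big),\tag{4}$$
where vec lists the entries of a matrix. The sum is well defined, because each term has length
$$B_qF_0\,\ell\,\Gamma(\mathcal A\setminus\{q\})=xsF_0\,\ell\,\Gamma(\mathcal A).$$
Server $p$ sends three kinds of data.

(a) For each of its columns $u$ and each nonempty $\mathcal A$, it sends $\sum_iu_iD_{\mathcal A,i}$. By linearity this is computable from its coded blocks.

(b) For each $i$ and each $\mathcal A\ni p$, it sends the sum (4) without the term $q=p$. The remaining terms involve blocks whose labels contain $p$, which it stores uncoded.

(c) For each $i$ and each $\mathcal T\ni p$, it sends $L_pZ_{\mathcal T,i}$.

The length of (a) is at most $(\kappa a_p/s)\,xsF_0\ell=xa_pF$. Parts (b) and (c) together contain $B_pF_0$ symbols for each stripe, so their length is $B_pF$.

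*Decoding.* A user as in the statement receives at least $\kappa$ coordinates of each MDS codeword in (a). It therefore recovers every $D_{\mathcal A,i}$. Subtracting part (b) of server $p$ gives $L_pZ_{\mathcal T,i}$ for all $\mathcal T\not\ni p$. Part (c) gives the rest. ∎

In step (b), a server unlocks a message that it could not have computed itself, by cancelling the interference around it. This is a systematic form of the alignment in the toy example of [1].

**Remark 4.** Consider the model of [1] with any $P$, $\rho$ and $K$. Take $s=1$, $a_p=1/\rho$, $B_p=R$ and $x=\rho R/(r-1)$, where $r>1$. Then every linear delivery of rate $R$ per server can be run with storage $r/\rho$ per server, at rate $Rr/(r-1)$.

### D. Performance Analysis

**Theorem 5.** Let $\mu\ge\alpha$ and $(\mathbf S,\mathbf T)\in\mathcal R_0$. Suppose that either (i) the network is regular, or (ii) $\mathbf T$ is proportional to $\mathbf S$. Then $(\mathbf S/(1-\alpha),\mathbf T)\in\mathcal R_{\rm lin}$. The scheme has zero error, and works for all sufficiently large group sizes.

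*Proof.* Run Sections III-A and III-B on every stripe. For server $p$ in group $g$, set
$$B_p=\frac{c_g}{(1-\delta)P_g},\qquad a_p=\frac{c_g}{(1-\alpha)P_g},\qquad x_g=(1-\alpha)\frac{T_g}{S_g}.$$

In case (i), apply Theorem 3 to each group separately. Let $z$ consist of part $g$ of all files, so that $s=b_g$. The messages of group $g$ in Lemma 2 are linear in $z$. For a user who reaches the group, the sum of $a_p$ over its servers there is $\alpha_gc_g/(1-\alpha)\ge b_g$.

In case (ii), all $x_g$ are equal, and we apply Theorem 3 to all groups together. Let $z$ consist of the last $\varphi$ of all files, so that $s=\varphi$. For every user, the sum of $a_p$ over its servers is $\sum_g\alpha_{k,g}c_g/(1-\alpha)\ge\varphi$.

In both cases, in a typical topology, every user obtains what it would have received in Lemma 2. Up to a factor $1/(1-\delta)$, the storage and rate of group $g$ are at most
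$$\frac{c_g}{1-\alpha}+\frac{c_g}{x_g}=\frac{S_g}{1-\alpha},\qquad c_g+\frac{x_gc_g}{1-\alpha}=T_g .$$

In an atypical topology, each server sends the rows of its coded blocks that belong to requested files. Each user then recovers the portion of $z$ belonging to its file, for every application of Theorem 3 that involves its servers. This includes all the symbols it would otherwise have gained. The rate of server $p$ is at most $JKa_p$, so these topologies contribute a vanishing amount to the average total rate. Finally, let $\delta\to0$. ∎

## IV. Lower Bound

The bounds in this section hold for a finite network, and their error term does not depend on the number of servers. Write $S=\sum_pm_p$, $T=\sum_p\bar R_p$ and $\epsilon=P_e+1/(F\log_2|\mathbb F|)$.

**Theorem 6.** Suppose the sets $\mathcal Z_1,\dots,\mathcal Z_K$ are independent and identically distributed, and independent of the connections of any other users. Let $\alpha_p=\Pr\{p\in\mathcal Z_k\}$ and
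$$e=\frac{2(S+T)}{\sqrt K}+\frac1N+2\epsilon .$$

(a) Every scheme with linear placement satisfies
$$\sum_p\alpha_p\,(m_p\,\|\,\bar R_p)\ge1-\mu-e .$$

(b) Every scheme satisfies, for all $\theta_1,\dots,\theta_P\in[0,1]$,
$$\sum_p\alpha_p\big[(1-\theta_p)m_p+\theta_p^2\bar R_p\big]\ge1-\mu-e .$$

The idea is that a user can decode only if the messages it hears are dependent, given its cache and requested file. Such dependence requires redundancy in storage. The exchange rate between the two can be bounded because the servers cannot tailor their messages to each of many users.

Draw all demands independently and uniformly. Let $\omega$ denote the topology and demands, and put $\omega_k=(\mathcal Z_k,d_k)$ and $\omega^k=(\omega_1,\dots,\omega_k)$. Entropies are computed for fixed $\omega$, and $\mathbb E$ averages over $\omega$. For the user $k$ under consideration, write $\mathcal Z=\mathcal Z_k$ and $D=(V_k,W_{d_k})$.

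**Lemma 7.** We have
$$\tfrac1NH(Y_{\mathcal Z}\mid D)\ge1-\mu-\tfrac1N-\epsilon.\tag{5}$$
If the joint law of a random variable $\Lambda$ and the library depends only on $(\omega^{k-1},\mathcal Z)$, then
$$\mathbb E\,I(X_{\mathcal Z};W_{d_k}\mid V_k,\Lambda)\ge\tfrac1N\,\mathbb E\,H(Y_{\mathcal Z}\mid D,\Lambda)-\epsilon.\tag{6}$$

*Proof.* Fano's inequality gives $H(W_{d_k}\mid X_{\mathcal Z},V_k)\le\epsilon$. This holds for every demand, and $X_{\mathcal Z}$ is a function of $Y_{\mathcal Z}$. Hence $H(W\mid Y_{\mathcal Z},V_k)\le N\epsilon$. Together with $H(W\mid D)\ge N-\mu N-1$, this gives (5).

The left side of (6) is at least $\mathbb E\,H(W_{d_k}\mid V_k,\Lambda)-\epsilon$. The demand $d_k$ is uniform and independent of $(\omega^{k-1},\mathcal Z)$. Averaging $H(W_{d_k}\mid V_k,\Lambda)$ over it gives at least $H(W\mid V_k,\Lambda)/N$. This is at least $H(Y_{\mathcal Z}\mid D,\Lambda)/N$ for every value of $d_k$. ∎

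### A. Linear Placement

Identify a linear function of the library with the space of linear forms that it spans. Its entropy is then its dimension divided by $F$.

**Lemma 8.** For subspaces $U,B$ and any function $X$ of the library,
$$I(X;U\mid B)\ge I(X;U\mid U\cap B).$$
Equivalently, $H(X\mid U+B)+H(X\mid U\cap B)\le H(X\mid U)+H(X\mid B)$.

*Proof.* The dimension formula gives $H(U\mid B)=H(U\mid U\cap B)$. Also $H(U\mid X,B)\le H(U\mid X,U\cap B)$. Subtract. ∎

*Proof of Theorem 6(a).* Let $n=\lceil\sqrt K\rceil$, and put $x_i=i/(n-i)$ for $0\le i<n$.

*Step 1: choice of a user.* For subspaces $U\subseteq Y_p$, define
$$f^k_{p,i}(U)=\mathbb E\big[H(X_p\mid U)\,\big|\,\omega^k\big]+\frac{x_i}NH(U),\qquad\Phi^k_{p,i}=\min_Uf^k_{p,i}(U).$$
For fixed $U$, $f^k_{p,i}(U)$ is a martingale in $k$. Hence $\mathbb E\,\Phi^k_{p,i}$ is nonincreasing in $k$. Taking $U=0$ shows that it lies in $[0,\bar R_p]$. We can therefore fix $k\in[K]$ with
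$$\sum_p\sum_{i=1}^{n-1}\mathbb E\big[\Phi^{k-1}_{p,i}-\Phi^k_{p,i}\big]\le\frac{nT}K.\tag{7}$$

*Step 2: layers of storage.* We choose nested minimizers $U^i_p$ of $f^{k-1}_{p,i}$. Start with $U^0_p=Y_p$, which is a minimizer because $x_0=0$.

Abbreviate $f^{k-1}_{p,i}$ to $f_i$. If $U$ minimizes $f_{i-1}$ and $U'$ minimizes $f_i$, then Lemma 8 and $x_i\ge x_{i-1}$ give
$$f_i(U\cap U')-f_i(U')\le f_i(U)-f_i(U+U')\le f_{i-1}(U)-f_{i-1}(U+U')\le0 .$$
So $U\cap U'$ also minimizes $f_i$. Setting $U^n_p=0$, we obtain a chain
$$Y_p=U^0_p\supseteq U^1_p\supseteq\dots\supseteq U^n_p=0$$
that depends only on $\omega^{k-1}$.

For $i\in[n]$, put
$$y_{p,i}=\tfrac1N\,\mathbb E\,H(U_p^{i-1}\mid U_p^i),\qquad t_{p,i}=\mathbb E\,I(X_p;U_p^{i-1}\mid U_p^i).$$
Then $\sum_iy_{p,i}\le m_p$ and $\sum_it_{p,i}\le\bar R_p$. The inequality $f_{i-1}(U^{i-1}_p)\le f_{i-1}(U^i_p)$ gives $t_{p,i}\ge x_{i-1}y_{p,i}$. Since $x_{i-1}/(1+x_{i-1})=(i-1)/n$, inequality (2) yields
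$$\sum_i\frac{i-1}n\,y_{p,i}\le\sum_i(y_{p,i}\,\|\,t_{p,i})\le m_p\,\|\,\bar R_p.\tag{8}$$

*Step 3: redundancy in each layer.* For $p\in\mathcal Z$ and $i\in[n]$, define
$$B_{p,i}=D+\sum_{q\in\mathcal Z,\,q<p}U_q^{i-1}+\sum_{q\in\mathcal Z,\,q\ge p}U_q^i,\qquad Q_{p,i}=U_p^{i-1}\cap B_{p,i}.$$
These subspaces depend only on $\omega^k$, and $U^i_p\subseteq Q_{p,i}\subseteq U^{i-1}_p$. Put
$$w_i=\tfrac1N\,\mathbb E\,H(U^{i-1}_{\mathcal Z}\mid U^i_{\mathcal Z},D),\qquad\nu_i=\tfrac1N\,\mathbb E\sum_{p\in\mathcal Z}H(Q_{p,i}\mid U^i_p).$$
By the chain rule and the dimension formula,
$$H(U^{i-1}_{\mathcal Z}\mid U^i_{\mathcal Z},D)=\sum_{p\in\mathcal Z}H(U_p^{i-1}\mid B_{p,i})=\sum_{p\in\mathcal Z}H(U_p^{i-1}\mid Q_{p,i}).$$
Since $\mathcal Z$ is independent of the chains, it follows that
$$w_i+\nu_i=\sum_p\alpha_py_{p,i}.\tag{9}$$

*Step 4: dependence among the messages.* For $0\le i<n$, let
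$$\psi_i=\sum_{p\in\mathcal Z}H(X_p\mid U^i_p)-H(X_{\mathcal Z}\mid U^i_{\mathcal Z},D).$$
Then $\psi_0=0$. The chain rule and Lemma 8 give
$$\begin{aligned}
\psi_i-\psi_{i-1}&=\sum_{p\in\mathcal Z}\Big[I(X_p;U_p^{i-1}\mid U_p^i)-I(X_{\mathcal Z};U_p^{i-1}\mid B_{p,i})\Big]\\
&\le\sum_{p\in\mathcal Z}\Big[I(X_p;U_p^{i-1}\mid U_p^i)-I(X_p;U_p^{i-1}\mid Q_{p,i})\Big]\\
&=\sum_{p\in\mathcal Z}I(X_p;Q_{p,i}\mid U_p^i).
\end{aligned}$$

Let $\Delta_{p,i}=f^k_{p,i}(U^i_p)-\Phi^k_{p,i}\ge0$. Its expectation is the corresponding term of (7). Since $f^k_{p,i}(Q_{p,i})\ge\Phi^k_{p,i}$,
$$\mathbb E\big[I(X_p;Q_{p,i}\mid U_p^i)\,\big|\,\omega^k\big]\le\frac{x_i}NH(Q_{p,i}\mid U^i_p)+\Delta_{p,i}.$$
Summing gives $\mathbb E\,\psi_i\le\sum_{l\le i}x_l\nu_l+nT/K$.

On the other hand, $\psi_i\ge I(X_{\mathcal Z};W_{d_k}\mid V_k,U^i_{\mathcal Z})$. Applying (6) with $\Lambda=U^i_{\mathcal Z}$, we conclude that
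$$\sum_{l\le i}w_l\le\sum_{l\le i}x_l\nu_l+\frac{nT}K+\epsilon,\qquad i\in[n-1].\tag{10}$$

*Step 5: summation.* Add the inequalities (10) and divide by $n$. Since $(n-l)x_l=l$ for $l<n$, and $\nu_n\ge0$,
$$\sum_{l=1}^n\Big(1-\frac ln\Big)w_l\le\sum_{l=1}^n\frac ln\,\nu_l+\frac{nT}K+\epsilon .$$
Add $\sum_l(l/n)w_l$ to both sides, and use (9) and (8):
$$\sum_lw_l\le\sum_p\alpha_p(m_p\,\|\,\bar R_p)+\frac Sn+\frac{nT}K+\epsilon .$$
The left side equals $\mathbb E\,H(Y_{\mathcal Z}\mid D)/N$. Inequality (5) and $\sqrt K\le n\le2\sqrt K$ complete the proof. ∎

### B. Arbitrary Placement

Intersections are not available for nonlinear storage. We use one auxiliary variable per server instead.

*Proof of Theorem 6(b).* Number the servers so that $\theta_1\le\dots\le\theta_P$, and put $\theta_0=0$. For a channel from $Y_p$ to a finite-valued variable $U$, define
$$f^k_p(U)=\theta_p\,\mathbb E\big[H(X_p\mid U)\,\big|\,\omega^k\big]+\tfrac1NI(Y_p;U),\qquad\Phi^k_p=\min_Uf^k_p(U).$$
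The minimum is attained, by the usual cardinality bound. Taking $U=Y_p$ gives $0\le\Phi^k_p\le m_p$. Taking $U$ constant gives $\mathbb E\,\Phi_p^k\le\theta_p\bar R_p$.

The sequence $m_p-\Phi^k_p$ is a nonnegative submartingale. Hence
$$\mathbb E(\Phi_p^k-\Phi_p^{k-1})^2\le\mathbb E(m_p-\Phi_p^k)^2-\mathbb E(m_p-\Phi_p^{k-1})^2 .$$
These terms sum over $k$ to at most $m_p^2$. By the Cauchy–Schwarz inequality, we can fix $k$ such that the numbers $\delta_p=\mathbb E|\Phi^k_p-\Phi^{k-1}_p|$ satisfy $\sum_p\delta_p\le S/\sqrt K$.

Let $U_p$ minimize $f_p^{k-1}$, and generate the $U_p$ independently given the library. Then $\Delta_p=f^k_p(U_p)-\Phi^k_p$ is nonnegative, and $\mathbb E\,\Delta_p\le\delta_p$.

For $p\in\mathcal Z$, let $B_p=(D,U_{\mathcal Z},Y_{\mathcal Z\cap[p-1]})$, and define
$$v_p=\tfrac1NI(Y_p;U_p),\qquad\nu_p=\tfrac1NI(Y_p;B_p\mid U_p),\qquad w_p=\tfrac1NH(Y_p\mid B_p),$$
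$$\psi_p=\mathbb E\big[I(X_p;B_p\mid U_p)\,\big|\,\omega^k\big].$$
Clearly $v_p+\nu_p+w_p\le m_p$. Also $I(Y_{\mathcal Z};U_{\mathcal Z}\mid D)\le I(W;U_{\mathcal Z})\le\sum_{p\in\mathcal Z}I(Y_p;U_p)$. So (5) gives
$$\sum_{p\in\mathcal Z}(v_p+w_p)\ge1-\mu-\tfrac1N-\epsilon.\tag{11}$$

Fix $q\in[P]$, and apply (6) with $\Lambda=(U_{\mathcal Z},Y_{\mathcal Z\cap[q-1]})$. Expand its left side by the chain rule over $p\in\mathcal Z$. The terms with $p<q$ vanish, and each other term is at most $I(X_p;B_p\mid U_p)$. Therefore
$$\mathbb E\sum_{p\in\mathcal Z,\,p\ge q}w_p\le\mathbb E\sum_{p\in\mathcal Z,\,p\ge q}\psi_p+\epsilon .$$
Multiply by $\theta_q-\theta_{q-1}$, sum over $q$, and combine with (11). This yields
$$\mathbb E\sum_{p\in\mathcal Z}\big[v_p+(1-\theta_p)w_p+\theta_p\psi_p\big]\ge1-\mu-\tfrac1N-2\epsilon.\tag{12}$$

Given $\omega^k$, the conditional law of $B_p$ given $Y_p$ is an admissible channel. It determines $H(X_p\mid B_p)$, because $X_p$ is a function of $Y_p$. Thus $f^k_p(B_p)\ge\Phi^k_p$, which reads
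$$\theta_p\psi_p-\nu_p\le\Delta_p .$$
We also have $\theta_p\psi_p+v_p\le f^k_p(U_p)=\Phi^k_p+\Delta_p$. The bracket in (12) is therefore at most
$$(1-\theta_p)m_p+(1-\theta_p)(\theta_p\psi_p-\nu_p)+\theta_p(\theta_p\psi_p+v_p)\le(1-\theta_p)m_p+\theta_p\Phi^k_p+\Delta_p .$$
Finally, $\mathcal Z$ is independent of $\Phi_p^{k-1}$, so
$$\mathbb E\big[\mathbb 1_{\{p\in\mathcal Z\}}\Phi^k_p\big]\le\alpha_p\theta_p\bar R_p+\delta_p .$$
Substituting into (12) proves the claim, with an error of $2\sum_p\delta_p\le2S/\sqrt K$. ∎

### C. The Storage–Rate Region

**Theorem 9.** For every network of Section II, $\mathcal R_{\rm lin}\subseteq\mathcal R_0$, and $(\mathbf S,\mathbf T)\in\mathcal R$ implies $(\mathbf S,4\mathbf T)\in\mathcal R_0$. If the network is regular and $\mu\ge\alpha$, then
$$\Big\{\Big(\frac{\mathbf S}{1-\alpha},\mathbf T\Big):(\mathbf S,\mathbf T)\in\mathcal R_0\Big\}\ \subseteq\ \mathcal R_{\rm lin}\ \subseteq\ \mathcal R_0 .$$

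*Proof.* Apply Theorem 6(a) to the users of each type, and use (2) within each group. Letting $F$, $K$ and $N$ grow and $\delta\to0$ gives $\mathcal R_{\rm lin}\subseteq\mathcal R_0$.

For arbitrary placement, use Theorem 6(b). If $\bar R_p\le m_p/2$, take $\theta_p=1$, and the bracket equals $\bar R_p$. Otherwise take $\theta_p=m_p/(2\bar R_p)$, and it equals $m_p-m_p^2/(4\bar R_p)$. In both cases it is at most $m_p\|4\bar R_p$, and we conclude as before.

The inner bound is Theorem 5. ∎

For networks that are not regular, the region is still determined within a constant factor when $\mu\ge\alpha$. Choosing $\theta_p\in\{0,1\}$ by group shows that every pair in $\mathcal R$ satisfies $\sum_g\alpha_{j,g}\min(S_g,T_g)\ge1-\mu$ for all $j$. Conversely, this condition makes $(2\mathbf S/(1-\alpha),2\mathbf T)$ achievable. To see this, apply Theorem 5(ii) with both vectors equal to $(2\min(S_g,T_g))_g$.

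## V. Successive SBS Transmissions

The average successive delivery latency is $\sum_gT_g$.

### A. Optimal Storage Allocation

Let $T^*(S)$ be the infimum of this latency over $\mathcal R_{\rm lin}$, subject to $\sum_gS_g\le S$. Define the fractional covering number
$$\tau=\min\Big\{\sum_gc_g:\ \mathbf c\ge0,\ \sum_g\alpha_{j,g}c_g\ge1-\mu\ \text{ for all }j\Big\}.\tag{13}$$

**Corollary 10.** For every network of Section II, regular or not, with $\mu\ge\alpha$ and $S>\tau/(1-\alpha)$,
$$\frac{\tau S}{S-\tau}\ \le\ T^*(S)\ \le\ \frac{\tau S}{S-\tau/(1-\alpha)} .$$
The upper bound is achieved by allocating storage in proportion to an optimal solution of (13). The lower bound holds for all $\mu<1$ and $S>\tau$, and one quarter of it holds for arbitrary placement.

*Proof.* Take a pair in $\mathcal R_{\rm lin}$ with latency $T$. By Theorem 9, the numbers $S_g\|T_g$ are feasible in (13). So (2) gives $\tau\le S\|T$, which is the lower bound. For arbitrary placement we obtain $\tau\le S\|4T$ in the same way.

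For the upper bound, let $\mathbf c$ solve (13). Put $S'=(1-\alpha)S$, and choose $T$ with $S'\|T=\tau$. The pair $(S'\mathbf c/\tau,\,T\mathbf c/\tau)$ lies in $\mathcal R_0$, and Theorem 5(ii) applies. ∎

### B. Fixed Storage Capacities

Suppose there is one user type, and the storage vector is given, with $\sum_g\alpha_gS_g>1-\mu$. Minimizing the latency over $\mathcal R_0$ is a convex program. Since $\partial(S\|T)/\partial T=S^2/(S+T)^2$, its solution is
$$T_g=S_g\max\{\lambda\sqrt{\alpha_g}-1,\,0\},\tag{14}$$
where $\lambda$ makes the constraint tight. The minimum is a lower bound for linear placement. For $\mu\ge\alpha$, it is achieved with storage $\mathbf S/(1-\alpha)$. Servers whose connection probability is below $1/\lambda^2$ stay silent.

## VI. Parallel SBS Transmissions

Let $P_g=f_gP$ for fixed positive fractions $\mathbf f$. We consider the scaled latency $P\,\mathbb E[T_{pd}]$ in the limit of Definition 1.

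**Corollary 11.** With linear placement and storage $\mathbf S$, a scaled latency $\zeta$ is achievable only if $(\mathbf S,\zeta\mathbf f)\in\mathcal R_0$. If the network is regular and $\mu\ge\alpha$, it is achievable whenever $((1-\alpha)\mathbf S,\zeta\mathbf f)\in\mathcal R_0$.

*Proof.* Every scheme has $T_g\le f_gP\,\mathbb E[T_{pd}]$, so the first claim follows from Theorem 9. In the scheme of Theorem 5, each server has rate at most $\zeta/((1-\delta)P)$ in typical topologies. In the other topologies, whose probability vanishes, its rate is $O(1/P)$. ∎

## VII. Results and Discussions

In the model of [1], each server stores $M_S$ files, and the redundancy is $r=\rho M_S/N$. Then $S=r/\alpha$ and $\tau=(1-\mu)/\alpha$. For $\mu\ge\alpha$ and $r>1$, Corollary 10 becomes
$$\frac{(1-\mu)r}{r-(1-\mu)}\ \le\ \alpha T^*\ \le\ \frac{(1-\mu)r}{r-\frac{1-\mu}{1-\alpha}}.\tag{15}$$
The two sides differ by a factor of at most $1+\alpha/(r-1)$. By Corollary 11, the same bounds hold for the scaled parallel latency. At $r=1$ the lower bound equals $(1-\mu)/\mu$, which the scheme of [1] attains.

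The minimum cover scheme does not improve on this value in our limit. With $t=\mu K$, each of a set of $t+1$ users needs $\rho/r$ coded subsegments. As $K$ grows, all but a vanishing fraction of the servers reach at most $(\alpha+o(1))(t+1)$ of these users. A cover therefore contains at least $(1-o(1))\rho/(r\alpha)$ servers, and the latency tends to $(1-\mu)/(\alpha\mu)$ for every fixed $r$.

The table evaluates the limiting values of $\alpha T$ for $\alpha=0.01$ and $\mu=0.02$.

| Redundancy $r$ | Minimum cover [1] | Proposed scheme | Lower bound, linear placement |
|---|---|---|---|
| 1.1 | 49 | 9.80 | 8.98 |
| 1.5 | 49 | 2.89 | 2.82 |
| 2 | 49 | 1.95 | 1.92 |
| 4 | 49 | 1.31 | 1.29 |

Unequal storage can also give large gains. Take one user type, two groups with connection probabilities $0.01$ and $0.001$, $\mu=0.02$, and total storage $200$. With an equal split, (14) shows that every linear placement has latency above $1243$. By Theorem 9, every placement has latency above $310$. The allocation of Corollary 10 achieves latency below $195$.

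The order of limits matters for (15). Suppose $P$ is fixed while $K$ and $N$ grow. With probability tending to one, every set of $\rho$ servers is then chosen by many users. Fix such a topology, and merge one such set into a single server holding the library. Theorem 6(a), with $m=1$ and connection probability one, shows that its total rate is at least $(1-\mu)/\mu-o(1)$. Averaging over the sets gives $\mathbb E[T_{sd}]\ge(1-\mu)/(\alpha\mu)-o(1)$ for linear placement, whatever the storage.

## VIII. Conclusions and Future Work

With many servers, weak connectivity and linear placement, the contribution of a server is governed by the parallel sum of its storage and its rate. For $\mu\ge\alpha$, this determines the storage–rate region of regular networks, and the total storage–latency trade-off of all the networks considered, up to a factor $1-\alpha$ in storage. The scheme combines MDS coding with repetition. The coded part carries a common message to all users, and the repeated part lets each server cancel the interference for its own users.

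Several questions remain. We have not determined the exact trade-off at fixed $\alpha$, the case $\mu<\alpha$, or the exact region of networks that are not regular. We do not know whether nonlinear placement can beat (1). Theorems 3 and 6 hold for any number of servers, and only Lemma 2 needs many. A delivery for fewer servers that hold the whole library would therefore carry over to limited storage, provided it is linear.

## References

[1] N. Mital, D. Gündüz, and C. Ling, "Coded caching in a multi-server system with random topology," arXiv:2003.05058, 2020.

[2] M. A. Maddah-Ali and U. Niesen, "Fundamental limits of caching," *IEEE Trans. Inf. Theory*, vol. 60, no. 5, 2014.

[3] M. A. Maddah-Ali and U. Niesen, "Decentralized coded caching attains order-optimal memory-rate tradeoff," *IEEE/ACM Trans. Netw.*, vol. 23, no. 4, 2015.

[4] K. Wan, D. Tuninetti, and P. Piantanida, "On the optimality of uncoded cache placement," in *Proc. IEEE ITW*, 2016.

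[5] Q. Yu, M. A. Maddah-Ali, and A. S. Avestimehr, "Characterizing the rate-memory tradeoff in cache networks within a factor of 2," *IEEE Trans. Inf. Theory*, vol. 65, no. 1, 2019.

[6] S. P. Shariatpanahi, S. A. Motahari, and B. H. Khalaj, "Multi-server coded caching," arXiv:1503.00265, 2015.

[7] T. Luo, V. Aggarwal, and B. Peleato, "Coded caching with distributed storage," arXiv:1611.06591, 2016.

[8] A. A. Zewail and A. Yener, "Combination networks with or without secrecy constraints: The impact of caching relays," arXiv:1712.04930, 2017.

[9] K. Wan, D. Tuninetti, M. Ji, and P. Piantanida, "Combination networks with end-user-caches: Novel achievable and converse bounds under uncoded cache placement," arXiv:1701.06884, 2017.

[10] A. Ghorbel, M. Kobayashi, and S. Yang, "Content delivery in erasure broadcast channels with cache and feedback," arXiv:1602.04630, 2016.

[11] S. El Rouayheb and K. Ramchandran, "Fractional repetition codes for repair in distributed storage systems," in *Proc. Allerton Conf.*, 2010.

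[12] T. H. Chan, S.-W. Ho, and H. Yamamoto, "Private information retrieval for coded storage," in *Proc. IEEE ISIT*, 2015.

[13] Y. Yao and S. A. Jafar, "On the generic capacity of $K$-user symmetric linear computation broadcast," arXiv:2209.07602, 2022.

[14] M. Naor and R. M. Roth, "Optimal file sharing in distributed networks," *SIAM J. Comput.*, vol. 24, no. 1, 1995.

[15] S. Li, M. A. Maddah-Ali, Q. Yu, and A. S. Avestimehr, "A fundamental tradeoff between computation and communication in distributed computing," *IEEE Trans. Inf. Theory*, vol. 64, no. 1, 2018.

[16] S. Fujishige, *Submodular Functions and Optimization*, 2nd ed. Elsevier, 2005.

[17] R. M. Gray and A. D. Wyner, "Source coding for a simple network," *Bell Syst. Tech. J.*, vol. 53, no. 9, 1974.
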